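# On the Accuracy of Backpropagation Through Lanczos for Lipschitz Constant Estimation: A Sharp Threshold at Condition Number Nine

Claude

*Autonomous unpublished manuscript*

## Abstract

LipDiff bounds the Lipschitz constant of a neural network by minimizing a largest-eigenvalue penalty. It estimates the eigenvalue with $l$ Lanczos steps and differentiates the estimate automatically. We ask whether this derivative converges when the estimate does. Let $\kappa$ be the ratio of the width of the spectrum to the top spectral gap. The estimate converges geometrically for every $\kappa$. We prove that, in exact arithmetic, its gradient converges uniformly **if and only if $\kappa<9$**. For every $\kappa\ge8$, the worst gradient error is $\Theta(R(\kappa)^l)$, where $R$ is explicit and $R(9)=1$. The same law holds for the conjugate gradient estimate of $g^{\mathsf T}A^{-1}g$. For Gaussian starting vectors, the worst bias is $(\kappa-1)^l$ up to polynomial factors, and on every matrix an accurate estimate forces a large gradient variance. The divergence occurs in the LipDiff objective of every network with enough neurons.

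## 1 Introduction

LipSDP (Fazlyab et al., 2019) certifies Lipschitz bounds through a semidefinite program. Wang et al. (2024) scaled it to ImageNet by replacing the constraint $C\preceq0$ with an exact penalty on $\lambda_{\max}(C)$. Their program, EP-LipSDP, is convex, and they invoke the usual rate of the subgradient method for it.

Their solver LipDiff, as given in their Algorithm 1, uses a different function. It compresses $C$ to an $l\times l$ Lanczos matrix, evaluates the loss, and calls automatic differentiation. Increasing $l$ improves the eigenvalue. Does it also improve the gradient?

For the Chebyshev iteration, differentiation costs only a polynomial factor in the convergence rate (Scieur et al., 2022). Lanczos, however, adapts its polynomial to the matrix. We show that this can cost an exponential factor, and we compute the factor. Our contributions are as follows.

- We determine the worst gradient error up to constants for every $\kappa\ge8$. It decays below $\kappa=9$, stalls at $9$, and grows exponentially above $9$. The result extends to conjugate gradients (CG).
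- We realize the divergence inside EP-LipSDP for every network with at least $l-1$ hidden neurons. The construction uses the redundant multipliers that make the penalty exact.
- For random starts, we show that the threshold for the bias is $\kappa=2$, and that no spectral gap keeps the variance small.

## 2 Related Work

Convergence of unrolled derivatives is classical for contractive iterations (Gilbert, 1992). Ablin et al. (2020) and Scieur et al. (2022) give rates, the latter for gradient descent and the Chebyshev method on quadratics under a commutativity assumption. Bolte et al. (2022) exhibit diverging derivatives for a nonsmooth heavy-ball iteration. The functions studied here are analytic.

Less is known for adaptive Krylov methods. Gratton et al. (2014) study the Jacobians of CG iterates, and Christianson (2018) treats derivatives at finite termination. Hovland & Hückelheim (2024) observe erratic derivatives of nonsymmetric solvers experimentally. Krämer et al. (2024) derive adjoint systems that compute the exact Lanczos gradient, and Singh et al. (2026) study gradient approximations for quadratic forms. We know of no earlier convergence threshold or sharp rate for differentiating Lanczos or CG with respect to the matrix.

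The closest work is O'Leary et al. (2007). Following Greenbaum (1989), they show that splitting a spectral point into a tight cluster can substantially change a Gauss quadrature rule. Our lower bounds use their mechanism. We find its extremal configuration and prove that no other configuration is worse. The upper bound uses a weighted equilibrium measure, a standard tool (Saff & Totik, 1997; see Kuijlaars, 2006, for potential theory in Krylov methods).

## 3 Background

**Notation.** The letter $K$ denotes positive constants that depend only on $\kappa$, and $\asymp$ denotes equality up to such constants. The divided difference of a polynomial $q$ is $q[a,a']$, with $q[a,a]=q'(a)$. We write $T_k$ for the Chebyshev polynomial. All arithmetic is exact.

### 3.1 A Brief Review of EP-LipSDP and LipDiff

For a network $f(x)=v\sigma(Wx+b^0)+b^1$, let $h_i=\|W_i\|^2$ and $\rho=2+\sum_ih_i$. EP-LipSDP minimizes

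$$J=\zeta+\rho\max\{0,\lambda_{\max}(C)\},\qquad C=\begin{bmatrix}\sum_ih_i\nu_i+\gamma-\zeta&0&v\\0&-\gamma I&W^{\mathsf T}\operatorname{diag}(\tau)\\v^{\mathsf T}&\operatorname{diag}(\tau)W&-\operatorname{diag}(2\tau+\nu)\end{bmatrix}$$

over $\zeta,\gamma,\tau,\nu\ge0$. Here $\nu$, called $\lambda$ by Wang et al., holds the multipliers of the redundant constraints. For deeper networks, $\rho$ and the diagonal of $C$ have the same form with other constants $h_i\ge0$. All off-diagonal blocks except $v$ and $v^{\mathsf T}$ are linear in $\tau$.

Starting from a vector $g$, Lanczos returns the top Ritz value

$$\theta_l(C,g)=\max\{y^{\mathsf T}Cy:\ \|y\|=1,\ y\in\operatorname{span}(g,Cg,\dots,C^{l-1}g)\}.$$

We always assume that this Krylov space has dimension $l$. Then the Ritz values are simple and $\theta_l$ is analytic near $(C,g)$. Backpropagation returns

$$G_l=\nabla_C\,\theta_l(C,g),$$

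where the gradient is taken in the space of symmetric matrices. We write $J_l$ for $J$ with $\theta_l$ in place of $\lambda_{\max}$.

Suppose that $C$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ and unit top eigenvector $u$. The true gradient of $\lambda_{\max}$ is $uu^{\mathsf T}$. Define

$$\kappa(C)=\frac{\lambda_1-\lambda_N}{\lambda_1-\lambda_2},\qquad \omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

and write $g=g_0u+g_\perp$ with $g_\perp\perp u$. If $\kappa(C)\le\kappa$, the classical comparison with a Chebyshev polynomial gives

$$\frac{\lambda_1-\theta_l}{\lambda_1-\lambda_2}\le4\kappa\,\omega^{2(l-1)}\frac{\|g_\perp\|^2}{g_0^2}.\tag{1}$$

## 4 Main Theoretical Results

### 4.1 The Threshold for a Fixed Starting Vector

Let $\mathcal E_l(\kappa)$ be the supremum of $\|G_l-uu^{\mathsf T}\|_F$ over all dimensions, all $C$ with $\kappa(C)\le\kappa$, and all unit vectors $g$ with $|g_0|\ge1/2$. Define

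$$R(\kappa)=\frac{2+s}{2-s}\left(\frac{s-1}{s+1}\right)^2,\qquad s=2\sqrt{\frac{\kappa}{\kappa+3}}.$$

The function $R$ is strictly increasing, with $R(8)=0.856\ldots$, $R(9)=1$, and $R(\kappa)\sim4\kappa/27$ as $\kappa\to\infty$.

**Theorem 1.** *For every $\kappa\ge8$ and all sufficiently large $l$,*

$$\mathcal E_l(\kappa)\asymp R(\kappa)^l.$$

*Consequently, $\mathcal E_l(\kappa)\to0$ if and only if $\kappa<9$. For $\kappa\ge8$ and any unit $g$ with $g_0\ne0$, the error is at most $KlR(\kappa)^l/g_0^2$.*

At $\kappa=100$, for example, each further step multiplies the bound (1) by about $0.67$, while the worst gradient error grows like $14.4^l$.

Here is the intuition for the number nine. Measure eigenvalues by their distance below $\lambda_1$. Place $k$ of them in $[1,3]$ and a pair, $\delta$ apart, at $9$. The first group limits the accuracy of the Ritz value to about $T_k(2)^{-2}$. Lanczos begins to distinguish the pair when $\delta\approx1/T_k(7)$. The slope in $\delta$ is therefore about $T_k(7)/T_k(2)^2$, which is of constant order because $7=T_2(2)$. The proof is in Appendix A.

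The structure of EP-LipSDP does not exclude such spectra, and a random start does not avoid the divergence.

**Theorem 2.** *Fix $\kappa\ge9$ and $\eta\in(0,1)$. There are $c_0>0$ and $l_0$ with the following property. For every $l\ge l_0$ and every scalar-output network with at least $l-1$ hidden neurons, there is a point $(\zeta,\gamma,\tau,\nu)\ge0$ at which $\kappa(C)\le\kappa$, the loss $J$ is differentiable, and*

$$\Pr_{g\sim\mathcal N(0,I)}\big[\|\nabla J_l-\nabla J\|\ge c_0R(\kappa)^l\big]\ge1-\eta.$$

*For suitable one-hidden-layer networks, this holds with $\rho$, all weights, and all multipliers bounded independently of $l$.*

### 4.2 Bias and Variance for Random Starting Vectors

A stochastic method can tolerate gradient errors that average out. In this subsection $g\sim\mathcal N(0,I_N)$, and all matrices have more than $l$ distinct eigenvalues, so Lanczos has not terminated.

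**Theorem 3.** *For every $\kappa>1$ and $3\le l<N$,*

$$K^{-1}(\kappa-1)^l\le\sup_{\kappa(C)\le\kappa}\|\mathbb EG_l-uu^{\mathsf T}\|_F\le K\sqrt N\,l\,(\kappa-1)^l.$$

Thus the threshold for the bias is $2$. It is lower than $9$ because rare starts that are nearly orthogonal to $u$ contribute very large gradients. The same starts affect the variance on every matrix.

**Theorem 4.** *Let $\kappa(C)\le\kappa$ and $\varepsilon_l=\mathbb E(\lambda_1-\theta_l)/(\lambda_1-\lambda_2)$. If $\varepsilon_l\le1/40$, then*

$$\mathbb E\|G_l-uu^{\mathsf T}\|_F\ge\frac{c_1\sqrt N}{\kappa},\qquad \mathbb E\|G_l-\mathbb EG_l\|_F^2\ge\frac{c_1N}{\kappa^2\varepsilon_l},$$

*where $c_1>0$ is an absolute constant. Moreover, $\varepsilon_l\le4\kappa\sqrt N\omega^{l-1}$.*

The variance therefore has a lower bound that grows exponentially in $l$ until Lanczos terminates. Theorems 3 and 4 are proved in Appendix B.

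## 5 An Extension and a Remedy

**Conjugate gradients.** The threshold also applies to linear systems, where $\kappa$ is the ordinary condition number.

**Theorem 5.** *Let $x_l$ be the $l$-th CG iterate for $Ax=g$, started from zero. For $\kappa\ge8$ and all sufficiently large $l$,*

$$\sup\big\|\nabla_A(g^{\mathsf T}x_l)-\nabla_A(g^{\mathsf T}A^{-1}g)\big\|_F\asymp R(\kappa)^l,$$

*where the supremum is over all dimensions, $I\preceq A\preceq\kappa I$, and unit vectors $g$.*

**Freezing the Ritz vector.** A standard alternative is to differentiate $y^{\mathsf T}Cy$ with the unit Ritz vector $y$ held fixed (Helmberg & Rendl, 2000; Dathathri et al., 2020). The result $yy^{\mathsf T}$ has norm one. It is a $(\lambda_1-\theta_l)$-subgradient, since

$$\lambda_{\max}(C')\ge\theta_l+\langle yy^{\mathsf T},C'-C\rangle\quad\text{for all symmetric }C'.$$

For $|g_0|\ge\|g\|/2$, its error is $O(\omega^l)$ at every $\kappa$, by (1) and (2) below. Our results separate the two implementations exponentially.

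## 6 Discussion

**What is affected.** The results concern the search direction. They do not affect the exactness of EP-LipSDP or any bound evaluated with an exact eigenvalue. They show that the subgradient convergence rate does not transfer to backpropagation through Lanczos merely because the eigenvalue estimate is accurate.

**What remains open.** The worst cases contain an exponentially close pair of eigenvalues. We have run no experiments and make no claim about how often LipDiff visits such points. For $\kappa<8$, we prove geometric convergence but do not determine its exact rate.

**Conclusion.** Backpropagation through Lanczos converges uniformly exactly when the top gap exceeds one ninth of the spectral width. Minimizing a largest eigenvalue tends to close that gap, so freezing the Ritz vector is the safer choice for EP-LipSDP.

## A Technical Proofs

### A.1 The Gradient Formula

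Put $A=(\lambda_1I-C)/(\lambda_1-\lambda_2)$, treating the shift and scale as constants when differentiating. More generally, let $A$ be any symmetric matrix with a simple eigenvalue $a_0=0$, with eigenvector $u$, and all other eigenvalues $a_i$ in $[1,\kappa]$. We use coordinates in an eigenbasis.

Let $m=l-1$, and let $t_0<t_1<\dots<t_m$ be the Ritz values of $A$. Then $G_l=\nabla_At_0$, and $t_0$ is bounded by the right side of (1). Interlacing gives $t_j\in[1,\kappa]$ for $j\ge1$. The unit Ritz vector for $t_0$ and its residual are

$$y=c\,q(A)g,\qquad r=(A-t_0I)y,\qquad q(x)=\prod_{j=1}^m(1-x/t_j),$$

with $c>0$. Since $y_0=cg_0$ and $t_0=y^{\mathsf T}Ay\ge1-y_0^2$,

$$c\le1/|g_0|,\qquad\|yy^{\mathsf T}-uu^{\mathsf T}\|_F\le\sqrt{2t_0}.\tag{2}$$

**Lemma 1.** *We have $G_l=yy^{\mathsf T}+c(H+H^{\mathsf T})$, where $H_{ij}=r_i\,q[a_i,a_j]\,g_j$.*

*Proof.* Freeze $q$. The Rayleigh quotient of $A'$ at $q(A')g$ is at least $t_0(A',g)$, with equality at $A'=A$. The two gradients therefore agree at $A$. In a direction $E$, the derivative of the quotient is $y^{\mathsf T}Ey+2c\,r^{\mathsf T}Dq(A)[E]g$. Finally, $(Dq(A)[E])_{ij}=q[a_i,a_j]E_{ij}$, as one checks on monomials. □

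### A.2 The Upper Bound in Theorem 1

Set

$$b=s^2=\frac{4\kappa}{\kappa+3},\qquad\alpha=\frac{s+1}{s-1},\qquad w=\frac{2+s}{2-s},\qquad\xi(x)=\frac{2x-b-1}{b-1}.$$

Then $1<b<\min\{4,\kappa\}$ and $R=w/\alpha^2$. Direct substitution gives

$$-\xi(0)=\tfrac12(\alpha+\alpha^{-1}),\qquad\xi(\kappa)=\tfrac12(w+w^{-1}).\tag{3}$$

Define a measure on $[1,b]$ and an associated function by

$$d\mu(x)=\frac{\sqrt{\kappa(\kappa+3)}}{\pi x(\kappa-x)}\sqrt{\frac{b-x}{x-1}}\,dx,\qquad\psi(t)=\exp\int\log|1-x/t|\,d\mu(x).$$

The next two lemmas show that a Ritz value that makes $q$ large must also make the residual small.

**Lemma 2.** *The measure $\mu$ has mass one. For $\kappa\ge8$ and $t\in[1,\kappa]$,*

$$\psi(t)\max\{1,\kappa/t-1\}\le R(\kappa).$$

*Proof.* Consider

$$\Gamma(z)=\frac{\sqrt{\kappa(\kappa+3)}}{z(z-\kappa)}\sqrt{\frac{z-b}{z-1}},$$

where the last root tends to one at infinity. Off $[1,b]$, its only singularities are simple poles at $0$ and $\kappa$, with residues $-2$ and $1$. On $(1,b)$, the function $-\pi^{-1}\operatorname{Im}\Gamma(x+i0)$ is the density of $\mu$. Cauchy's formula gives

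$$\Gamma(z)=\int\frac{d\mu(x)}{z-x}+\frac1{z-\kappa}-\frac2z.$$

Expanding at infinity shows that $\mu$ has mass one and mean $\bar x=\sqrt{\kappa(\kappa+3)}-\kappa$.

On $[1,\kappa)$, let

$$\Psi(t)=\log\big(\psi(t)(\kappa/t-1)\big)=\int\log|t-x|\,d\mu(x)+\log(\kappa-t)-2\log t.$$

This function is continuous. Its derivative $\operatorname{Re}\Gamma(t+i0)$ is zero on $(1,b)$ and negative on $(b,\kappa)$. So its maximum is its constant value on $[1,b]$.

To find this value, integrate $\Psi$ against the arcsine distribution on $[1,b]$. Under that distribution, the mean of $\log|t-x|$ is $\log((b-1)/4)$ for $x\in[1,b]$. For other real $x$, it is larger by $\operatorname{arccosh}|\xi(x)|$. By (3), the value is $\log w-2\log\alpha=\log R$. This proves the claim for $t\le\kappa/2$.

If $t\ge\kappa/2$, then $t>b$, and Jensen's inequality gives

$$\psi(t)\le1-\bar x/\kappa=2-\sqrt{1+3/\kappa}.$$

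For $8\le\kappa\le9$, this is less than $0.85<R$. For $\kappa\ge9$, it is less than $1\le R$. □

**Lemma 3.** *If $\|g\|=1$, then $\|r\|\le Kc\prod_{j=1}^m\psi(t_j)$.*

*Proof.* Let $T$ be the Lanczos tridiagonal matrix of $A$. Let $\beta_1,\dots,\beta_m$ be its off-diagonal entries and $\beta_l\in[0,\kappa]$ the next recurrence coefficient. For $\chi(x)=\det(xI-T)$, the Lanczos recurrence gives $\|\chi(A)g\|=\beta_1\cdots\beta_l$. By Cramer's rule and the spectral theorem,

$$F(x):=e_l^{\mathsf T}(xI-T)^{-1}e_1=\frac{\beta_1\cdots\beta_m}{\chi(x)}=\sum_{j=0}^m\frac{f_j}{x-t_j},$$

where $\sum_j|f_j|\le1$ by Cauchy–Schwarz. Since $r=\pm c\chi(A)g/(t_1\cdots t_m)$, every real $x$ that is not a Ritz value satisfies

$$\|r\|=c\,\beta_l\,|x-t_0|\,|F(x)|\,|q(x)|.\tag{4}$$

Boole's identity (see Loomis, 1946) states that, for nonnegative $f_j$, the set where $|\sum_jf_j/(x-t_j)|>L$ has length $2\sum_jf_j/L$. Splitting our coefficients by sign shows that $\{|F|>L\}$ has length at most $4/L$. The density of $\mu$ is at most $K(x-1)^{-1/2}$, so $\mu\{|F|>L\}\le KL^{-1/2}$. Hence $\int\log|F|\,d\mu\le K$. If $r\ne0$, take logarithms in (4) and integrate against $\mu$. □

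Now let $\kappa\ge8$, $\|g\|=1$, and $M=\prod_{j=1}^m\max\{1,\kappa/t_j-1\}$. Lemmas 2 and 3 give

$$M\|r\|\le KcR^m.\tag{5}$$

For $a\in[0,\kappa]$, bounding the factors of $q$ separately gives

$$|q(a)|\le M,\qquad|q'(a)|\le mM,\qquad|q[a,t_j]|\le M\quad(j\ge1).$$

Every polynomial $P$ of degree at most $m$ satisfies $\|P(A)g\|=\|P(T)e_1\|\le\max_j|P(t_j)|$. Taking $P=q[a_i,\cdot\,]$, we obtain

$$\|H\|_F^2\le\sum_ir_i^2\max_{0\le j\le m}|q[a_i,t_j]|^2.\tag{6}$$

In particular, $\|H\|_F\le mM\|r\|$. Also $\omega\le R$, because $\omega\le1/2$ for $\kappa\le9$ and $R\ge1$ for $\kappa\ge9$. Lemma 1 with (1), (2), and (5) now gives the bound $KlR^l/g_0^2$.

It remains to remove the factor $l$ when $|g_0|\ge1/2$. For large $l$, (1) gives $t_0\le1/2$. Then $|q[a_i,t_0]|\le4M$ for $i\ne0$. For $i=0$, we have $|r_0|\le t_0$ and $|q[0,t_j]|\le m$ for all $j$. Therefore (6) yields

$$\|H\|_F\le4M\|r\|+mt_0\le KR^m,$$

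and $\mathcal E_l(\kappa)\le KR^l$. □

### A.3 The Lower Bound in Theorem 1

Suppose that $A$ has exactly $l+1$ distinct eigenvalues, now labelled $0,a_1,\dots,a_l$. Let $p_0,\dots,p_l>0$ be the squared norms of the projections of $g$ onto their eigenspaces. Put

$$L_j=\prod_{1\le i\le l,\ i\ne j}(1-a_j/a_i)^{-1}.$$

**Lemma 4.** *The value $t_0$ is the unique solution in $(0,\min_{j\ge1}a_j)$ of*

$$\frac1{p_0t}=\sum_{j=1}^l\frac{L_j^2}{p_j(a_j-t)}.\tag{7}$$

*Proof.* The left side decreases from infinity and the right side increases to infinity, so there is a unique solution $t$. If $\deg P<l$, Lagrange interpolation gives $P(0)=\sum_jL_jP(a_j)$. By Cauchy–Schwarz and (7),

$$p_0tP(0)^2\le\sum_{j=1}^lp_j(a_j-t)P(a_j)^2,$$

with equality for some $P\ne0$. Thus $t$ is the least Rayleigh quotient on the Krylov space. □

Let $k=l-2$. Choose $a_1<\dots<a_k$ to be the zeros of $T_k\circ\xi$, which lie in $(1,b)$, and set

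$$a_{l-1}=\kappa-\delta,\qquad a_l=\kappa,\qquad\delta=w^{-k}.\tag{8}$$

We allow $a_1$ to have any multiplicity and take the other eigenvalues to be simple. Let $e$ be the unit eigenvector for $a_{l-1}$.

**Lemma 5.** *Fix $D\ge1$, and suppose that*

$$p_0,p_{l-1},p_l\in[1/D,D],\qquad k^{-2}\sum_{j=1}^kp_j^{-1}\le D.\tag{9}$$

*For $l\ge l_0(\kappa,D)$, we have $t_0\le1/4$ and $-e^{\mathsf T}G_le\ge c_2R^l$, where $c_2=c_2(\kappa,D)>0$.*

*Proof.* Constants in this proof may depend on $D$. Let $B(x)=\prod_{j=1}^k(1-x/a_j)=T_k(\xi(x))/T_k(\xi(0))$. Then

$$|L_l|=\frac{\kappa-\delta}{\delta|B(\kappa)|},\qquad|L_{l-1}|=\frac{\kappa}{\delta|B(\kappa-\delta)|}.\tag{10}$$

By (3), $|B(\kappa)|\asymp(w/\alpha)^k$. Also $B(\kappa-\delta)/B(\kappa)=1+O(k\delta)$. Both quantities in (10) are therefore of order $\alpha^k$. At the zeros of $T_k$ we have $|T_k'|\ge k$, so

$$|L_j|\le K/|B'(a_j)|\le K\alpha^k/k\qquad(j\le k).$$

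Keeping only the last term in (7) gives $t_0\le K\alpha^{-2k}\le1/4$. By (9), the full sum in (7) is then of order $\alpha^{2k}$, and so is its last term. Thus $t_0\asymp\alpha^{-2k}$. If $\pi_j$ denotes the fraction of the sum contributed by term $j$, then $\pi_l\ge1/K$.

Differentiate the logarithm of (7) with respect to $\delta$, keeping the weights and the other eigenvalues fixed:

$$\dot t_0\left(\frac1{t_0}+\sum_j\frac{\pi_j}{a_j-t_0}\right)=\sum_j\pi_j\left(-2\frac{\dot L_j}{L_j}+\frac{\dot a_j}{a_j-t_0}\right).$$

By (10), $-\dot L_j/L_j=1/\delta+O(k)$ for $j\in\{l-1,l\}$. For $j\le k$, this quantity is $O(1)$. The right side is therefore at least $2\pi_l/\delta-Kk$. The bracket on the left is positive and at most $2/t_0$. For large $l$, it follows that

$$-e^{\mathsf T}G_le=\dot t_0\ge\frac{t_0}{K\delta}\ge c_2R^l.\qquad\square$$

Take $p_0=p_{l-1}=p_l=1$ and $p_j=1/k$ for $1\le j\le k$. Then (9) holds with $D=1$, and $|g_0|/\|g\|=1/2$. Rescaling $g$ does not change $G_l$, and $e\perp u$. Hence $\mathcal E_l(\kappa)\ge c_2R^l$. The threshold statement follows because $\mathcal E_l$ is nondecreasing in $\kappa$. This completes the proof of Theorem 1. □

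### A.4 Proof of Theorem 2

For independent standard normal variables, $k^{-2}\sum_{j=1}^kg_j^{-2}$ has the same law as $g_1^{-2}$, by stability of the Lévy distribution. Repeating $a_1$ only increases $p_1$. So there is a $D=D(\eta)$ such that (9) holds with probability at least $1-\eta/2$, in every dimension.

Given a network, form a diagonal matrix $A$ with the spectrum of Lemma 5. Assign $0$ to the constant coordinate and $a_1$ to all inputs. Assign $a_2,\dots,a_l$ to $l-1$ hidden neurons and $a_1$ to any others. For $\Lambda>0$, set

$$\tau=0,\qquad\gamma=\Lambda(a_1-\tfrac12),\qquad\nu_i=\Lambda(A_{ii}-\tfrac12),\qquad\zeta=\sum_ih_i\nu_i+\gamma-\tfrac\Lambda2.$$

These values are nonnegative, and $C/\Lambda\to\frac12I-A$ as $\Lambda\to\infty$. In particular, $\kappa(C)\to\kappa/a_1<\kappa$, and $\lambda_1$ is eventually simple and positive.

The gradient $G_l$ is invariant under positive scaling of $C$. For almost every $g$, it is continuous at $\frac12I-A$. Let $i$ be the neuron assigned $a_{l-1}$. For large $\Lambda$, Lemma 5 shows that with probability at least $1-\eta$,

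$$\theta_l>0,\qquad|(G_l-uu^{\mathsf T})_{ii}|\ge c_2R^l/2.$$

The direction $(\dot\nu_i,\dot\zeta)=(1,h_i)$ has norm at most $\rho$ and gives $\dot C=-e_ie_i^{\mathsf T}$. Along it, the derivatives of $J_l$ and $J$ differ by $\rho|(G_l-uu^{\mathsf T})_{ii}|$. This proves the first claim.

For the bounded example, take one input and $l-1$ hidden neurons. Set $\nu=0$ and

$$\gamma=a_1-\tfrac12,\quad\zeta=2\gamma,\quad2\tau_1=a_k-a_1-\tfrac12,\quad v_1=\tau_1W_1=\sqrt{a_1(a_k-a_1)/2}.$$

The leading $3\times3$ block of $C$ has eigenvalues $\frac12$, $\frac12-a_1$, and $\frac12-a_k$. Give the other neurons zero weights, and choose their multipliers so that $2\tau_i+\frac12$ runs through the remaining $a_j$. Then $\frac12I-C$ has exactly the spectrum of Lemma 5, and the same directional argument applies. All parameters are bounded because $a_k-a_1\to b-1\ge2$. □

### A.5 Proof of Theorem 5

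The CG error is

$$\Delta=g^{\mathsf T}A^{-1}g-g^{\mathsf T}x_l=\min_{\deg q\le l,\ q(0)=1}g^{\mathsf T}q(A)A^{-1}q(A)g.$$

The minimizer is $q(x)=\prod_{j=0}^m(1-x/t_j)$, and now all Ritz values lie in $[1,\kappa]$. Put $r=q(A)g$ and $z=A^{-1}r$, and include $j=0$ in the product $M$. The argument of Lemma 1 gives

$$\nabla_A\Delta=-zz^{\mathsf T}+H+H^{\mathsf T},\qquad H_{ij}=z_i\,q[a_i,a_j]\,g_j.$$

As in (6), $\|H\|_F\le M\|z\|$. Also $\|z\|\le\|r\|\le M$, so $\|\nabla_A\Delta\|_F\le3M\|r\|$. Identity (4) becomes $\|r\|=\beta_l|F(x)||q(x)|$. The proof of Lemma 3, followed by Lemma 2, gives $M\|r\|\le KR^l$.

For the lower bound, take $k=l-1$ Chebyshev zeros and the pair $\kappa-\delta,\kappa$ with $\delta=w^{-k}$. Give each zero weight $1/(3k)$ and each member of the pair weight $1/3$. Define $L_j$ from these $l+1$ nodes. Interpolation and Cauchy–Schwarz give $1/\Delta=\sum_ja_jL_j^2/p_j$. By the estimates in Lemma 5, $\Delta\asymp\alpha^{-2k}$ and the pair contributes a fraction of this sum that is bounded below. Logarithmic differentiation gives $\dot\Delta\ge\Delta/(K\delta)\ge R^l/K$. □

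## B Proofs for Random Starting Vectors

Condition on $g_\perp$, and let $\phi(x)$ be the value of $t_0$ when $g_0=x$. Almost surely, $g_\perp$ has nonzero components in at least $l$ eigenspaces. Hence $\phi$ is smooth, positive, and even on $\mathbb R$, and $t_*:=\phi(0)$ lies in $[1,\kappa]$. Integrating the smaller of $\kappa$ and the bound (1) against the Gaussian density gives

$$\varepsilon_l=\mathbb Et_0\le4\kappa\sqrt N\,\omega^m.\tag{11}$$

### B.1 Proof of Theorem 3

**Upper bound.** Freezing $q$ as in Lemma 1 gives $\phi'=2cr_0=-2c\phi y_0$, which is negative for $x>0$. We also have $\|r\|^2\le y^{\mathsf T}A^2y\le\kappa\phi$. The vector $y-y_0u$ lies in the Krylov space of $g_\perp$, so $\phi\ge t_*(1-y_0^2)$. Substituting $t=\phi(x)$ and using symmetry in $x$,

$$\int_{\mathbb R}c\|r\|\,dx\le\int_0^{t_*}\frac{\sqrt\kappa\,dt}{\sqrt{t(1-t/t_*)}}\le\pi\kappa.\tag{12}$$

Together with Lemma 1 and $\|H\|_F\le m\kappa^m\|r\|\|g\|$, this shows that $G_l$ is integrable.

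Changing the sign of one coordinate of $g$ conjugates $G_l$ by the same sign change. Thus $\mathbb EG_l$ is diagonal. On $[1,\kappa]$, each factor of $q$ has modulus at most $\kappa-1$, so $|q'|\le m(\kappa-1)^{m-1}$ there. Lemma 1 gives

$$\sum_{j\ne0}|(G_l)_{jj}|\le t_0+2m(\kappa-1)^{m-1}c\|r\|\|g_\perp\|.\tag{13}$$

Shifting $A$ by a multiple of $I$ shows that $\operatorname{tr}G_l=1$. So the right side of (13) also bounds $|(G_l)_{00}-1|$. Take expectations, and use (11), (12), and $\omega\le\kappa-1$.

**Lower bound.** Let $\mathcal B$ be the supremum in the theorem and $k=l-2$. Choose distinct $a_1,\dots,a_k\in(1,\kappa)$ so close to $1$ that $B(x)=\prod_{j=1}^k(1-x/a_j)$ satisfies $|B(\kappa)|\ge(\kappa-1)^k/2$. Add the eigenvalues $0$, $\kappa-\delta$, and $\kappa$, and repeat $a_1$ to reach dimension $N$.

By (7) and (10), $t_0\to0$ almost surely as $\delta\to0$. By (12) and (13), $\mathbb E|\dot t_0|$ is bounded uniformly in $\delta$. Since $\dot t_0=-e^{\mathsf T}G_le$, Fubini's theorem gives $\mathbb Et_0\le\delta\mathcal B$.

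Equation (7) shows that $t_0\ge1/2$ whenever $|g_0|\le Z:=(\sum_{j=1}^lL_j^2/p_j)^{-1/2}$. As $\delta\to0$, the numbers $L_1,\dots,L_k$ stay bounded, and (10) gives

$$\frac Z\delta\longrightarrow\frac{|B(\kappa)|}{\kappa}\big(p_{l-1}^{-1}+p_l^{-1}\big)^{-1/2}.$$

The variable $g_0$ is independent of $Z$. Fatou's lemma therefore yields

$$\mathcal B\ge\liminf_{\delta\to0}\frac{\Pr(|g_0|\le Z)}{2\delta}\ge\frac{|B(\kappa)|}{K}\ge\frac{(\kappa-1)^l}{K}.\qquad\square$$

### B.2 Proof of Theorem 4

Let $z=g_\perp/\|g_\perp\|$ and $\Omega=uz^{\mathsf T}-zu^{\mathsf T}$. Write $g/\|g\|=\sin\varphi\,u+\cos\varphi\,z$. Orthogonal invariance gives $t_0(A,e^{h\Omega}g)=t_0(e^{-h\Omega}Ae^{h\Omega},g)$. Differentiating at $h=0$,

$$\partial_\varphi t_0=\langle G_l,A\Omega-\Omega A\rangle=-2u^{\mathsf T}G_lAz.$$

Now $Az\perp u$, $\|Az\|\le\kappa$, and $g_0=\|g_\perp\|\tan\varphi$. Therefore

$$Y:=\|(I-uu^{\mathsf T})G_lu\|\ge\frac{\|g_\perp\|}{2\kappa}|\phi'(g_0)|.\tag{14}$$

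Both $uu^{\mathsf T}$ and $\mathbb EG_l$ are diagonal, so both norms in the theorem are at least $Y$.

Put $S=\int_0^1\phi(x)\,dx$. The Gaussian density exceeds $0.24$ on $[-1,1]$, so $\mathbb ES\le\varepsilon_l/0.48$. By Markov's inequality, $S\le20\varepsilon_l\le1/2$ with probability at least $7/8$. By the Paley–Zygmund inequality, $\|g_\perp\|^2\ge(N-1)/4$ with probability at least $3/16$. Both events hold with probability at least $1/16$.

On their intersection, $\phi$ first reaches $1/2$ at some positive $x_*\le2S\le1$. Since $\phi(0)\ge1$, Cauchy–Schwarz gives

$$\int_0^{x_*}|\phi'|\,dx\ge\frac12,\qquad\int_0^{x_*}|\phi'|^2\,dx\ge\frac1{4x_*}\ge\frac1{160\,\varepsilon_l}.$$

Integrating (14) and its square, first over $g_0$ and then over this event, proves both lower bounds. The last assertion is (11). □
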